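# The Revenue Cost of Learning Customer Segments in Clustered Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A seller who prices from a segmented purchase model learns the segments only through the responses to its own quotes. We determine, up to a power of $\log N$, how much revenue this costs over $N$ requests. Each request has $d\ge2$ features, drawn independently from a density bounded above and below on a cube. A fixed number of nonoverlapping segments have bounded total perimeter and volumes bounded below. Each segment follows a binary generalized linear model in the features and the price, with a known smooth log-concave link. We give an explicit formula for the minimax regret over segmentations. It holds for every fixed set of coefficients whose demand curves are distinct at each feature value and whose optimal prices are interior and not all identical. One algorithm attains it without knowing the coefficients, given an upper bound on the number of segments. With two features and almost any coefficients, the regret exponent is $5/8$ if, at some feature value, one segment's optimal quote is accepted equally often by another segment. Otherwise it is $1/2$. With more features, a third segment can mask the difference between two others, which raises the exponent.

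**KEYWORDS:** Dynamic pricing; Minimax regret; Network lasso; Segmentation; Uninformative price

## 1. Introduction

A supplier of customized products answers each request for quote (RFQ) with a price and then observes whether the customer buys. Requests seldom repeat, so the win probability must be estimated by pooling similar requests into segments. Xue, Wang, and Ettl (2015) formed segments from the seller's past pricing. Chu et al. (2020) formed them from purchase behavior, fitting the segments and their generalized linear models (GLMs) together by adaptive convex clustering. They closed by asking how such a model should be combined with price optimization, since the seller ultimately judges it by revenue.

The difficulty is that a deployed model chooses its own data. Suppose a small group of customers is placed in the wrong segment. If the quote they receive lies where the two demand curves cross, they buy exactly as often as predicted. The model looks accurate while it keeps losing revenue.

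Without features, this is the uninformative-price problem studied by Harrison, Keskin, and Zeevi (2012). Broder and Rusmevichientong (2012) showed that it separates parametric problems with regret of order $\sqrt N$ from those with regret of order $\log N$. With features and a single parametric model, rates close to $\sqrt N$ are available (Ban and Keskin 2021; Zhao, Jiang, and Yu 2024). Miao et al. (2022) clustered a finite set of repeatedly sold products while pricing them. Lykouris et al. (2025) considered hidden buyer types drawn from a fixed distribution.

The closest result is that of Chen and Gallego (2021), who obtained the rate $N^{(d+2)/(d+4)}$, up to logarithms, for revenue that is Lipschitz in $d$ features and locally quadratic in price. Their model excludes jumps between segments, and their rate is a worst case over demand functions. The theory of fused penalties allows jumps and gives mean squared errors near $N^{-1/d}$ (Sadhanala, Wang, and Tibshirani 2016; Padilla et al. 2020), but there the fit does not influence the data.

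In this article, we find the optimal regret rate for clustered binary GLMs, up to logarithms, under conditions (A1)–(A4) of Section 2. These conditions bound the total perimeter of the segments but require neither smooth boundaries nor connectedness. There are three contributions.

First, we give the regret separately for each admissible set of coefficients. This follows the spirit of the instance-dependent bounds of Lai and Robbins (1985) and Graves and Lai (1997). Here the coefficients determine the exponent of $N$.

Second, we evaluate the formula for almost all coefficients and obtain three regimes. The exponent is $1-1/(d+\gamma)$, where $\gamma$ equals $0$, $2/3$ or $(d+2)/(d+4)$. Without features, an uninformative optimal price among finitely many demand curves is a coincidence. With features in the linear predictor, it can occur on an open set of coefficients.

Finally, we construct one algorithm that attains the formula without knowing which regime holds. Running a uniform price experiment and then freezing the fitted model is worse by a power of $N$ for almost all coefficients.

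Section 2 reviews the model. Section 3 presents the main results, and Section 4 gives the algorithm. Section 5 compares it with two-stage pricing, and Section 6 discusses limitations. The proofs follow in the supplementary materials.

## 2. Review of Clustered GLMs and the Pricing Problem

The network lasso (Hallac, Leskovec, and Boyd 2015) gives each observation its own coefficient vector and penalizes differences between neighbors. Chu et al. (2020) divide each penalty term by its value at the previous iteration. At a fixed point, the penalty is therefore a weighted count of the neighboring pairs that the segmentation separates. The continuum counterpart of such a count is perimeter (García Trillos and Slepčev 2016), which we use to measure complexity. As in the application of Chu et al., the clustering features also enter the regression, whereas price enters only the regression.

For $i=1,\dots,N$, the seller observes features $v_i\in\Omega=[0,1]^d$, quotes a price $p_i$ in a compact interval $\mathcal P\subset(0,\infty)$, and observes $y_i\in\{0,1\}$. For $\beta=(a,\theta,b)$, put
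$$x(v,p)=(1,v,-p),\qquad D(\beta;v,p)=F\big(\beta^Tx(v,p)\big)=F(a+\theta^Tv-bp).$$
An unknown map $z:\Omega\to\{1,\dots,K\}$ defines segments $A_k=z^{-1}(k)$ with coefficients $\mathbf B=(\beta_1,\dots,\beta_K)$. Given the past and $(v_i,p_i)$, a purchase occurs with probability $D(\beta_{z(v_i)};v_i,p_i)$.

We write $|A|$ for volume and make the following assumptions.

**(A1)** We have $d\ge2$. The $v_i$ are independent draws from a density $\mu$ with $\Lambda^{-1}\le\mu\le\Lambda$ on $\Omega$.

**(A2)** The function $F:\mathbb R\to(0,1)$ is twice continuously differentiable and log-concave, with $F'>0$. Coefficients lie in a compact box $\mathcal B\subset\mathbb R^{d+1}\times(0,\infty)$ with nonempty interior. For all $\beta\in\mathcal B$ and $v\in\Omega$, the revenue $pD(\beta;v,p)$ is maximized in the interior of $\mathcal P$.

The logistic and probit links satisfy the conditions on $F$. Log revenue is strongly concave in $p$, so its maximizer $p(\beta;v)$ is unique. By the implicit function theorem, it is Lipschitz in $(\beta,v)$. The expected revenue lost by quoting $p$ instead satisfies
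$$c\{p-p(\beta;v)\}^2\le\Delta(\beta;v,p)\le C\{p-p(\beta;v)\}^2 .\tag{1}$$
We abbreviate $p_k(v)=p(\beta_k;v)$.

**(A3)** The segmentation belongs to
$$\mathcal Z=\{z:\ \mathrm{Per}(z)\le S,\ \ |A_k|\ge w\text{ for all }k\},\qquad w>0.$$
Here $\mathrm{Per}(z)$ is the sum of the total variations of the indicators $1_{A_k}$ in the interior of $\Omega$. The subclass $\mathcal Z^\circ$, in which all these inequalities are strict, is nonempty.

**(A4)** We have $2\le K\le\bar K$. For all $k\ne l$ and $v\in\Omega$,
$$(a_k+\theta_k^Tv,\ b_k)\ne(a_l+\theta_l^Tv,\ b_l).$$
Moreover, $p_k(v)\ne p_l(v)$ for some $k,l,v$.

The displayed condition holds whenever the price coefficients are distinct. The last condition says that segmentation matters for pricing.

A policy $\pi$ chooses $p_i$ from $v_i$, the past and independent randomization. Its regret against a seller who knows both $\mathbf B$ and $z$ is
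$$R_N(\pi,z)=\mathbb E\sum_{i=1}^N\Delta(\beta_{z(v_i)};v_i,p_i).$$
Positive constants $c,C$ may change between occurrences. They may depend on the fixed quantities in (A1)–(A4), including $\mathbf B$, but not on $N$, $z$ or $\pi$.

## 3. The Cost of Learning the Segments

### 3.1. The Blind Quote Problem

Suppose a customer of segment $l$ receives the optimal quote for segment $k$. The error in the predicted win probability is
$$g_{kl}(v)=D(\beta_l;v,p_k(v))-D(\beta_k;v,p_k(v)).$$
We call $\mathbf B$ *blind* if $g_{kl}(v)=0$ for some $k\neq l$ and some $v\in\Omega$.

For example, take the logistic link, write $v=(v^{(1)},v^{(2)})$, and let the two linear predictors be
$$2+(v^{(1)}-\tfrac12)-p\qquad\text{and}\qquad 4+(v^{(2)}-\tfrac12)-2p.$$
At the center of the square, the optimal quote for segment 1 is $2$. Both segments accept it with probability $1/2$, although the optimal quote for segment 2 is about $1.60$. The function $g_{12}$ changes sign there, so all nearby coefficients are blind as well. Replacing the intercept $4$ by $0$ gives coefficients that are not blind, and this also persists under small perturbations.

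### 3.2. The Information Index

We first motivate the quantity that governs the regret. Consider a small cube that receives $m$ requests and has label $k$ when it should have label $l$. Its mean residual reveals the mistake once $mg^2$ is large, where $g=g_{kl}$.

A third segment can defeat this check. Suppose its error has the opposite sign and size $G>|g|$. Scattering grains of it over a fraction of about $|g|/G$ of the cube cancels the mean residual. If the grains have relative width $|g|/G$, their total perimeter is comparable to that of the cube. The mistake then appears only as correlation between the residuals of very close requests. Detecting that correlation requires $m|g|G$ to exceed $(G/|g|)^{d/2}$.

Accordingly, define at each $v$
$$G_{kl}=\max\Big(\{|g_{kl}|\}\cup\{|g_{kk'}|:\ g_{kk'}g_{kl}<0\}\Big),\qquad I_{kl}=g_{kl}^2\left(\frac{|g_{kl}|}{G_{kl}}\right)^{d/2-1},$$
with $I_{kl}=0$ when $g_{kl}=0$. Since $|g_{kl}|\le G_{kl}\le1$,
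$$|g_{kl}|^{1+d/2}\le I_{kl}\le g_{kl}^2.\tag{2}$$
Put $I(v)=\min_{k\ne l}I_{kl}(v)$ and $\Phi(u)=|\{v\in\Omega:I(v)\le u\}|$. The rate is
$$\Psi_N(\mathbf B)=\inf_{0<u\le1}\Big\{N(Nu)^{-1/d}+Nu\,\Phi(u)\Big\}.\tag{3}$$

To interpret (3), divide $\Omega$ into cubes that each receive about $1/u$ requests. The first term counts requests in cubes along the segment boundaries. The second counts cubes whose labels cannot be checked by ordinary sales and so need a price experiment.

### 3.3. Regret Properties

**Theorem 1.** Assume (A1)–(A4).

1. *Lower bound.* Fix $z_0\in\mathcal Z^\circ$ and $\delta>0$. There is $c>0$, depending also on $z_0$ and $\delta$, such that the following holds for all sufficiently large $N$. For every policy $\pi$, even one that knows $\mathbf B$ and $\mu$, some $z\in\mathcal Z^\circ$ with $|\{z\ne z_0\}|<\delta$ satisfies
$$R_N(\pi,z)\ge c\,\Psi_N(\mathbf B).$$

2. *Upper bound.* The policy $\hat\pi$ of Section 4 uses only $N,d,F,\mathcal P,\mathcal B$ and $\bar K$. For all sufficiently large $N$,
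$$\sup_{z\in\mathcal Z}R_N(\hat\pi,z)\le C(\log N)^6\,\Psi_N(\mathbf B).$$

Thus knowledge of the coefficients, the number of segments and the perimeter bound would save at most a power of $\log N$. The next result evaluates the rate.

**Theorem 2.** Assume (A2), $d\ge2$ and $2\le K\le\bar K$. For Lebesgue-almost every $\mathbf B\in\mathcal B^K$, condition (A4) holds and
$$\Psi_N(\mathbf B)\asymp N^{1-\frac1{d+\gamma}},\qquad
\gamma=\begin{cases}0,&\mathbf B\text{ is not blind},\\[2pt] 2/3,&\mathbf B\text{ is blind and }K=2,\\[2pt] (d+2)/(d+4),&\mathbf B\text{ is blind and }K\ge3.\end{cases}$$

Theorem 1 also covers exceptional coefficients that satisfy (A4). For instance, deleting the feature terms from the blind example of Section 3.1 gives $\Phi\equiv1$ and $\Psi_N\asymp N^{d/(d+1)}$. This is the largest order that (3) can take.

The difficult segmentation in Theorem 1 depends on $N$. The same exponent is forced by a segmentation that does not.

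**Corollary 1.** Assume (A1)–(A4). For every sequence of policies $(\pi_N)$, there is a single $z\in\mathcal Z$ such that $R_N(\pi_N,z)>\Psi_N(\mathbf B)/\log N$ for infinitely many $N$.

## 4. The Monitor-and-Audit Algorithm

The algorithm fits a coarse model and then refines its labels while selling. The refinement uses dyadic binning, as in Perchet and Rigollet (2013) and Chen and Gallego (2021). The monitoring statistics are multiscale chi-square statistics of Ingster's type (Ingster and Suslina 2003). The index $I$ determines where monitoring must be supplemented by experiments.

Let $\mathcal Q_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$. Set
$$L=\lceil\log N\rceil,\qquad j_0=\Big\lfloor\frac{\log_2N}{2d}\Big\rfloor,\qquad N_1=\lceil L^5\sqrt N\rceil.$$
A *random quote* is an independent uniform draw from $\mathcal P$. Ties are broken by a fixed rule.

**Step 1: Joint fit.** Give random quotes to the first $N_1$ requests. For $Q\in\mathcal Q_{j_0}$, let $\hat{\mathcal L}_Q(\beta)$ be the average of $\{y_i-D(\beta;v_i,p_i)\}^2$ over the requests in $Q$, or zero if there are none. Take a $1/L$-net of $\mathcal B$ with $O(L^{d+2})$ points. Among its nonempty subsets $\mathcal C$ with at most $\bar K$ elements, minimize
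$$\sum_{Q\in\mathcal Q_{j_0}}|Q|\min_{\beta\in\mathcal C}\hat{\mathcal L}_Q(\beta)+\frac{\#\mathcal C}{L}.$$
Label each cube by its minimizing element of $\mathcal C$.

**Step 2: GLM refit.** Give random quotes to the next $N_1$ requests. For each label $k$, let $\hat\beta_k$ minimize over $\mathcal B$ the convex function
$$\sum\big\{\bar F(\beta^Tx_i)-y_i\beta^Tx_i\big\},\qquad \bar F'=F,\quad x_i=x(v_i,p_i).$$
The sum runs over the new requests in cubes labeled $k$. For the logistic link, this is maximum likelihood.

**Step 3: Watch region.** Compute $\hat g_{kl},\hat G_{kl},\hat I_{kl}$ and $\hat I$ from the $\hat\beta_k$, with $\hat I=\infty$ if there is only one label. Let $\hat\Phi(u)$ be the total volume of the cubes of $\mathcal Q_{j_0}$ whose centers have $\hat I\le u$. Choose $\hat u$ to minimize
$$N(Nu)^{-1/d}+Nu\,\hat\Phi(u)$$
over $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge N^{-1/(d+1)}$. Let $W$ be the union of the cubes counted in $\hat\Phi(\hat u)$, and set
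$$m=\lceil L^4/\hat u\rceil,\qquad J=\lceil d^{-1}\log_2(N\hat u)\rceil.$$
The cubes of $\mathcal Q_{j_0}$ are now declared finished.

**Step 4: Refinement.** For $j_0<j\le J$, a cube $Q\in\mathcal Q_j$ starts when its parent finishes. It inherits the parent's label, say $k$, and proceeds as follows.

*Monitor.* Quote $p(\hat\beta_k;v_i)$ to the next $L^2$ batches of $m$ requests in $Q$, and record $e_i=y_i-D(\hat\beta_k;v_i,p_i)$. For each batch and each $r=0,\dots,\lceil\log_2m\rceil$, compute
$$T_r=\frac{2^{rd}}{m(m-1)}\sum_{i\ne i'}e_ie_{i'}\,1\{v_i,v_{i'}\text{ lie in the same cube of }\mathcal Q_{j+r}\}.$$
Raise an alarm if, for some $r$, more than half of the batches have $T_r>\tau_r$, where $\tau_r=L2^{rd/2}/m$.

*Audit.* If there is an alarm or $Q\subset W$, give random quotes to the next $L^2$ requests in $Q$. Relabel $Q$ by the $\hat\beta_l$ with the smallest squared error on these requests. Otherwise keep the label.

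The cube is then finished. A finished cube of level $J$ uses the fitted optimal price of its final label for all remaining requests.

Count an evaluation of $F$ or $p(\beta;v)$ as one operation. For fixed $d$ and $\bar K$, the algorithm then needs $N(\log N)^{O(1)}$ operations in addition to the convex fits of Step 2.

## 5. Comparison With Two-Stage Pricing

A *two-stage policy* gives random quotes to a predetermined number of requests, fits a price function by any method, and uses that function for the remaining requests.

**Proposition 1.** Under (A1)–(A4), for all sufficiently large $N$, every two-stage policy satisfies $\sup_{z\in\mathcal Z}R_N(\pi,z)\ge cN^{d/(d+1)}$.

This bound corresponds to $\gamma=1$, which exceeds every value in Theorem 2. No improvement of the segmentation method can close the gap. Table 1 lists the exponents.

**Table 1.** Exponent of $N$ in the regret, for almost all coefficients.

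| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Optimal, not blind | 1/2 | 2/3 | 3/4 |
| Optimal, blind, $K=2$ | 5/8 | 8/11 | 11/14 |
| Optimal, blind, $K\ge3$ | 5/8 | 19/26 | 15/19 |
| Two-stage, lower bound | 2/3 | 3/4 | 4/5 |

The column $d=2$ matches the form of the model that Chu et al. (2020) fitted to IT service quotes, with two clustering features and one price variable.

## 6. Discussion

The cost of learning the segments depends on how distinguishable they are at the prices the seller wants to charge. For almost all coefficients, the region where ordinary sales cannot verify a label is either empty or a thin band around a hypersurface. The fitted coefficients locate this band, so scheduled experiments can be confined to it after the initial fit.

The results have several limitations. They are asymptotic, with $d$, $K$ and $\mathbf B$ fixed, and the bounds differ by a factor $(\log N)^6$. The tuning was chosen for the proofs and has not been tested numerically. The guarantee concerns the algorithm of Section 4 and does not cover adaptive convex clustering itself. The lower bound uses many small pockets of customers, which a perimeter bound permits, so stronger shape restrictions may allow smaller regret. Overlapping segments and unknown links are not covered.

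## Supplementary Materials

Throughout, $N$ is sufficiently large, uniformly in $z$ and $\pi$.

### S.1. Preliminary Facts

**Geometry.** We use the Poincaré inequality for functions of bounded variation (Ambrosio, Fusco, and Pallara 2000, chap. 3). On a cube of side $h$, the $L^1$ distance from a function to its average is at most $C_dh$ times its total variation in the open cube.

For $Q\in\mathcal Q_j$, let $z_Q$ be a label of largest volume in $Q$, and let $\omega_Q$ be the fraction of $Q$ with other labels. Let $P_Q$ be $2^{j(d-1)}$ times the perimeter of $z$ in the interior of $Q$. Norms and inner products on $Q$ use normalized Lebesgue measure. The operator $\Pi_r$ averages over the cubes of $\mathcal Q_{j+r}$.

Applying the Poincaré inequality on $Q$ and on its subcubes, and summing perimeters over disjoint cubes, gives
$$\omega_Q\le CP_Q,\qquad \|1_{A_k}-\Pi_r1_{A_k}\|_1\le CP_Q2^{-r},\qquad\sum_{Q\in\mathcal Q_j}P_Q\le S2^{j(d-1)}.\tag{4}$$
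For the first inequality, note that if $\lambda_k$ are the volume fractions, then
$$\sum_k\|1_{A_k}-\lambda_k\|_1=2\sum_k\lambda_k(1-\lambda_k)\ge2\omega_Q.$$

Call $Q$ *clean* if $P_Q\le\kappa$, and *rough* otherwise. The small constant $\kappa$ is used only in the analysis. At most $C2^{j(d-1)}$ cubes of level $j$ are rough. We take $\kappa$ small enough that clean cubes have $\omega_Q<2^{-d-1}$. Every child of a clean cube then has the same majority label as its parent.

**Separation.** For a random quote $p$, let
$$\mathcal E_Q(\beta)=\mathbb E\big[\{D(\beta;v,p)-D(\beta_{z(v)};v,p)\}^2\mid v\in Q\big].$$
By (A4) and compactness, the mean squared difference between two segments' demand curves is at least some $c_*>0$ at every $v$. Suppose $Q$ is clean and $\max_k\|\beta_k'-\beta_k\|=o(1)$. For small $\kappa$, it follows that
$$\mathcal E_Q(\beta'_l)-\mathcal E_Q(\beta'_{z_Q})\ge c_*-C\kappa-o(1)\ge c_*/2\qquad(l\ne z_Q).\tag{5}$$

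There is also $\zeta>0$ such that, for $k\ne l$,
$$|g_{kl}(v)|\le\zeta\quad\Longrightarrow\quad|p_k(v)-p_l(v)|\ge\zeta.\tag{6}$$
Otherwise, compactness gives a point with $g_{kl}(v)=0$ and $p_k(v)=p_l(v)=p$. The two linear predictors agree there. The first-order condition $bp\,(\log F)'(\beta^Tx)=1$ then gives $b_k=b_l$, and hence $a_k+\theta_k^Tv=a_l+\theta_l^Tv$. This contradicts (A4).

By the last part of (A4), we may decrease $\zeta$ so that some pair satisfies $|p_k-p_l|\ge\zeta$ throughout a ball $U\subset\Omega$.

### S.2. Proof of the Upper Bound in Theorem 1

Write $\eta=2^{-j_0}\asymp N^{-1/(2d)}$.

**Lemma 1.** With probability at least $1-C/N$, Step 1 finds exactly $K$ labels and, after renaming them:

1. every clean $Q\in\mathcal Q_{j_0}$ receives the label $z_Q$;
2. $\max_k\|\hat\beta_k-\beta_k\|\le C\eta$;
3. $N(N\hat u)^{-1/d}+N\hat u\,\hat\Phi(\hat u)\le C\Psi_N$.

*Proof.* Chernoff's and Hoeffding's inequalities give the following with the stated probability. Every cube receives at least $cL^5$ requests in Step 1. Moreover, uniformly over cubes and net points, $\hat{\mathcal L}_Q(\beta)$ is within $CL^{-2}$ of $\mathcal E_Q(\beta)$ plus a term that does not depend on $\beta$.

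Let $\tilde\beta_Q$ be the element assigned to $Q$. Compare $\mathcal C$ with the set of net points nearest to the true coefficients. Since $\sum_Q|Q|\omega_Q\le C\eta$ by (4),
$$\sum_Q|Q|\mathcal E_Q(\tilde\beta_Q)+\#\mathcal C/L\le K/L+CL^{-2}.$$
Thus $\#\mathcal C\le K$, and the sum is at most $C/L$.

For each $k$, some element of $\mathcal C$ is assigned to a subset of $A_k$ of volume at least $w/K$. For a unit vector $\xi$, the set $\{(v,p):|\xi^Tx(v,p)|\le t\}$ has measure at most $Ct$. Consequently,
$$\int_{A}\int_{\mathcal P}(\xi^Tx)^2\,dp\,dv\ge c\qquad\text{whenever }|A|\ge w/(2K).\tag{7}$$
Because $F'$ is bounded below on the relevant compact interval, that element of $\mathcal C$ is within $CL^{-1/2}$ of $\beta_k$. The $\beta_k$ are distinct, so $\#\mathcal C=K$. Part 1 now follows from (5). By (4), the mislabeled set has volume at most $C\eta$.

Condition on Step 1 and divide the criterion of Step 2 by $N_1$. Its gradient at $\beta_k$ has expectation $O(\eta)$, since only mislabeled requests contribute. With probability at least $1-C/N$, its deviation from that expectation is $O(\sqrt{L/N_1})=O(\eta)$. By (7) and Hoeffding's inequality for the Gram matrix, the Hessian is at least $c$ times the identity throughout $\mathcal B$, with the same probability. Strong convexity proves part 2.

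For part 3, we need a stability property of the index. If an array $(g_{kl})$ has $I\le u$ and every entry changes by at most $\sqrt u/2$, then the new index is at most $3^{d/2}u$. To see this, take a pair with $I_{kl}\le u$.

- If $|g_{kl}|\le\sqrt u$, the new index is at most $9u/4$ by (2).
- Otherwise, $g_{kl}$ and the entry attaining $G_{kl}$ keep their signs. The first grows by a factor of at most $3/2$, and the second keeps at least half its size. So $I_{kl}$ grows by a factor of at most $(3/2)^{1+d/2}2^{d/2-1}\le3^{d/2}$.

If $v$ lies in a cube of $\mathcal Q_{j_0}$ with center $v^\circ$, then $|\hat g_{kl}(v^\circ)-g_{kl}(v)|\le C\eta$. Also $\eta^2=o(N^{-1/(d+1)})$. Hence $\hat\Phi(u')\le\Phi(3^{d/2}u')$ for every $u'$ allowed in Step 3.

Now fix $u\in(0,1]$. If $3^{-d/2}u\ge2N^{-1/(d+1)}$, choose an allowed $u'\in(3^{-d/2}u/2,\,3^{-d/2}u]$. Its criterion is at most $C$ times the expression in (3) at $u$. Otherwise, the smallest allowed $u'$ has criterion at most $3N^{d/(d+1)}\le CN(Nu)^{-1/d}$. Taking the infimum over $u$ proves part 3. ∎

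From now on, condition on an outcome of Steps 1–3 for which Lemma 1 holds. Extend the arrivals beyond $N$, so that every cube eventually finishes. Given the past at the start of a monitoring or audit phase in $Q$, the observations of that phase are independent and identically distributed.

Let $f(v)$ be the conditional mean of a monitoring residual in $Q$. Let $\varphi$ be $f$ times the conditional density of $v$ relative to normalized Lebesgue measure on $Q$. That density lies in $[\Lambda^{-2},\Lambda^2]$. Then
$$t_r:=\mathbb ET_r=\|\Pi_r\varphi\|_2^2.$$

The kernel of the U-statistic $T_r$ has second moment at most $C2^{rd}$. Its conditional mean given one observation is $e_i(\Pi_r\varphi)(v_i)$, which has second moment at most $Ct_r$. Therefore
$$\operatorname{var}T_r\le C\Big(\frac{t_r}m+\frac{2^{rd}}{m^2}\Big)\le\frac CL\,(t_r\tau_r+\tau_r^2).$$
If $t_r\le\tau_r/2$ or $t_r\ge2\tau_r$, Chebyshev's inequality shows that a batch falls on the wrong side of $\tau_r$ with probability at most $1/4$. The majority decision is then wrong with probability at most $e^{-L^2/8}$. By (5) and Hoeffding's inequality, an audit of a clean cube fails to return $z_Q$ with probability at most $Ce^{-cL^2}$.

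There are $O(N)$ cubes and $O(L)$ values of $r$. Hence there is an event $\mathcal G$, of probability at least $1-C/N$, on which the following hold for every cube:

- an alarm implies $t_r>\tau_r/2$ for some $r$;
- no alarm implies $t_r<2\tau_r$ for all $r$;
- an audit of a clean cube returns $z_Q$.

**Lemma 2.** On $\mathcal G$, suppose $Q$ inherits the label $k$.

1. If $k=z_Q$ and there is an alarm, then $\omega_Q\ge1/m$.
2. If $Q$ is clean, $k\ne z_Q$ and $Q\not\subset W$, then there is an alarm.

*Proof.* In the first case, for some $r$,
$$L/(2m)<t_r\le\|\varphi\|_2^2\le C(\eta^2+\omega_Q).$$
Since $m\eta^2\to0$, the claim follows.

In the second case, put $l=z_Q$ and $A=A_l\cap Q$. Let $v^\circ$ be the center of the ancestor of $Q$ in $\mathcal Q_{j_0}$. Write $g=|\hat g_{kl}(v^\circ)|$ and $G=\hat G_{kl}(v^\circ)$. Since $Q\not\subset W$,
$$g^2\ge\hat I_{kl}(v^\circ)>\hat u,\tag{8}$$
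and in particular $\eta=o(g)$.

On $Q$ we have $f(v)=\hat g_{k,z(v)}(v^\circ)+O(\eta)$. After changing the sign of $\varphi$ if necessary,
$$cg\le\varphi\le Cg\ \text{ on }A,\qquad\varphi\ge-CG\ \text{ on }Q\setminus A.$$
These constants do not depend on $\kappa$. As $A$ fills at least half of $Q$, we obtain $\langle\varphi,1_A\rangle\ge cg$.

Take $\bar r=\lceil\log_2(G/g)\rceil$, which is at most $\lceil\log_2m\rceil$ by (8). The function $1_A-\Pi_{\bar r}1_A$ is nonnegative on $A$ and nonpositive elsewhere. By (4),
$$\langle\varphi,1_A-\Pi_{\bar r}1_A\rangle\le CG\|1_A-\Pi_{\bar r}1_A\|_1\le C\kappa g.$$
For small $\kappa$, this leaves $\langle\varphi,\Pi_{\bar r}1_A\rangle\ge cg$.

Put $\Pi_{-1}=0$. For $r\ge0$,
$$\|(\Pi_r-\Pi_{r-1})1_A\|_2^2\le\|1_A-\Pi_{r-1}1_A\|_2^2\le\|1_A-\Pi_{r-1}1_A\|_1\le C2^{-r}.$$
If there were no alarm, the Cauchy–Schwarz inequality would give
$$cg\le\sum_{r=0}^{\bar r}\langle\Pi_r\varphi,(\Pi_r-\Pi_{r-1})1_A\rangle\le C\sqrt{\frac Lm}\sum_{r=0}^{\bar r}2^{r(d-2)/4}\le\frac{CL^{3/2}}{\sqrt m}\Big(\frac Gg\Big)^{(d-2)/4}.$$
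Squaring yields $\hat I_{kl}(v^\circ)\le CL^3/m\le C\hat u/L$, which contradicts (8). ∎

**Counting the regret.** On $\mathcal G$, every clean cube finishes with label $z_Q$. A correct inherited label is kept or confirmed, and an incorrect one triggers an audit by Lemma 2 or by membership in $W$. Therefore a cube can inherit an incorrect label only if its parent is rough.

Steps 1 and 2 cost at most $CN_1$. By (1), all fitted quotes that use the customer's true label cost at most $CN\eta^2\le CN^{1-1/d}$ in total. Every other quote costs at most $C$. At level $j$, these other quotes are of three kinds.

- *Monitoring under an incorrect inherited label.* There are at most $CL^2m2^{j(d-1)}$ such requests.
- *Monitoring of requests with $z(v_i)\ne z_Q$.* Their expected number is at most $CL^2m\sum_Q\omega_Q\le CL^2m2^{j(d-1)}$.
- *Audits.* An audited cube lies in $W$, has a rough parent, or has $\omega_Q\ge1/m$. By (4), audits involve at most $L^2\{2^{jd}\hat\Phi(\hat u)+Cm2^{j(d-1)}\}$ requests.

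In finished cubes of level $J$, a request is mislabeled only if its cube is rough or $z(v_i)\neq z_Q$. These conditions define a fixed set of volume at most $C2^{-J}$. Its expected contribution is at most $CN2^{-J}$.

Sum over $j\le J$, using $2^{Jd}\asymp N\hat u$ and $m\le2L^4/\hat u$. The exceptional events contribute $O(1)$. The total is at most
$$CL^6\big\{N(N\hat u)^{-1/d}+N\hat u\,\hat\Phi(\hat u)\big\}+CL^5\sqrt N+CN^{1-1/d}.$$
Lemma 1 and the inequality $\Psi_N\ge N^{1-1/d}\ge\sqrt N$ complete the proof. ∎

### S.3. Proof of the Lower Bound in Theorem 1

The proof combines Assouad's coordinatewise argument with Ingster's mixture bound; see Tsybakov (2009) and Ingster and Suslina (2003). A stopping argument handles adaptive quotes. In this subsection, $h$ is a dyadic side length, $m=Nh^d$, and $\varepsilon<1$ is a small constant fixed in Lemma 3.

Call a dyadic cube $Q$ of side $h$ a *candidate* for $(k,l)$ if it contains a point $v_Q$ with
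$$I_{kl}(v_Q)\le\varepsilon/m,\qquad|p_k(v_Q)-p_l(v_Q)|\ge\zeta.$$
Write $g=|g_{kl}(v_Q)|$ and $G=G_{kl}(v_Q)$. A *pocket* in $Q$ is the following labeling.

- If $g^2\le\varepsilon/m$, give all of $Q$ the label $l$.
- Otherwise $G>g$, so some label $k'$ has $g_{kk'}(v_Q)$ of size $G$ and of sign opposite to $g_{kl}(v_Q)$. Put $q=g/(g+G)$ and $M=\lceil1/q\rceil$. Divide $Q$ into $M^d$ equal subcubes. Independently, label each one $k'$ with probability $q$, and $l$ otherwise.

Each point has label $l$ with probability at least $1/2$. In the second case, $g_{k,z(v)}(v_Q)$ has mean zero and variance $gG$.

Fix a policy and the labels outside $Q$. The *record* consists of the policy's randomization and all the pairs $(v_i,y_i)$. Let $\mathbb P_0$ be its law when $Q$ has label $k$. Let $\mathbb P_1$ be its law when $Q$ is a pocket, averaged over the pocket's labels. Let $R^0$ and $R^1$ be the corresponding expected regrets from requests in $Q$.

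**Lemma 3.** If $\varepsilon$ is sufficiently small and $mh\le1$, then $R^0\ge c$ or $R^0+R^1\ge cm$.

*Proof.* The hypothesis gives $mh^2\le h\le N^{-1/(d+1)}$. Until $\varepsilon$ is fixed, the constants $C$ do not depend on it.

*Stopping.* Modify the policy at the first request for which its quote would make
$$\sum_{i:\,v_i\in Q}\{p_i-p_k(v_i)\}^2>\varepsilon.$$
From that request onward, quote $p_k(v_i)$. Denote the resulting laws by $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$. They agree with the original laws on the event that no modification occurs. By (1) and Markov's inequality, a modification occurs under $\mathbb P_0$ with probability at most $CR^0/\varepsilon$. Hence the total variation distances satisfy
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le CR^0/\varepsilon+\mathrm{TV}(\tilde{\mathbb P}_0,\tilde{\mathbb P}_1).\tag{9}$$

*An auxiliary law.* Put $D_i=D(\beta_k;v_i,p_i)$ and $\sigma_i=\{D_i(1-D_i)\}^{1/2}$. Let $\sigma_Q$ be the same standard deviation at $(v_Q,p_k(v_Q))$. For a pocket labeling $z$, define $f(v)=g_{k,z(v)}(v_Q)/\sigma_Q$ on $Q$ and $f=0$ elsewhere.

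Let $\mathbb P_*$ be the law under the modified policy when the purchase probability in $Q$ is $D_i+\sigma_if(v_i)$, averaged over the pocket. By Lipschitz continuity,
$$|D_i+\sigma_if(v_i)-D(\beta_{z(v_i)};v_i,p_i)|\le C\{h+|p_i-p_k(v_i)|\}\le C(h+\sqrt\varepsilon).$$
For small $\varepsilon$, the auxiliary probabilities are therefore bounded away from zero and one. Conditional on the pocket, the chain rule bounds the Kullback–Leibler divergence between the auxiliary and true laws by $C(mh^2+\varepsilon)$. Convexity and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_*,\tilde{\mathbb P}_1)\le C\sqrt{mh^2+\varepsilon}.\tag{10}$$

*The second moment.* Given $f$, the likelihood ratio of the auxiliary law to $\tilde{\mathbb P}_0$ is
$$\prod_i\big\{1+f(v_i)(y_i-D_i)/\sigma_i\big\}.$$
Let $f'$ be an independent copy of $f$. Given the past, the product of the $i$th factors for $f$ and $f'$ has expectation $1+\int ff'\mu$, whatever the pricing rule. Thus
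$$1+\chi^2(\mathbb P_*,\tilde{\mathbb P}_0)=\mathbb E\Big(1+\int ff'\mu\Big)^N\le\mathbb E\exp\Big(N\int ff'\mu\Big).$$
For a pocket of the first kind, the exponent is at most $Cmg^2\le C\varepsilon$.

For the second kind, the exponent is a sum of $M^d$ independent centered terms, one for each subcube. We have $M^{-1}\le g/G$ and $I_{kl}(v_Q)=G^2(g/G)^{1+d/2}$. Each term therefore has absolute value at most
$$CmM^{-d}G^2\le CmI_{kl}(v_Q)\le C\varepsilon.$$
The variances sum to at most
$$Cm^2M^{-d}(gG)^2\le Cm^2I_{kl}(v_Q)^2\le C\varepsilon^2.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, the exponential moment is at most $e^{C\varepsilon^2}$. In both cases,
$$\mathrm{TV}(\mathbb P_*,\tilde{\mathbb P}_0)\le C\sqrt\varepsilon.\tag{11}$$

*The regret.* Fix $\varepsilon$ so that the bounds in (10) and (11) sum to at most $1/8$. By (9), either $R^0\ge c$ or $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$.

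Assume the latter, and fix $i$ and $v\in Q$. Let $E$ be the event that the original policy would quote within $\zeta/4$ of $p_k(v)$ if $v_i=v$. It is determined by the record before request $i$. Since $|p_k(v)-p_l(v)|\ge\zeta/2$, the two expected losses at this request sum to at least
$$c\big\{\mathbb P_0(E^c)+\mathbb P_1(E,\ z(v)=l)\big\}\ge c\big(1-\tfrac14-\tfrac12\big).\tag{12}$$
Here $\mathbb P_1$ is extended to include the pocket's labels. The feature $v_i$ is independent of those labels and of the past. Integrating over $v\in Q$ and summing over $i$ gives $R^0+R^1\ge cm$. ∎

**Lemma 4.** There is a dyadic $h$ with $Nh\ge c\Psi_N$, $m\ge2^{-d}\varepsilon$ and $mh\le1$, for which at least $Nh$ cubes are candidates for some pair.

*Proof.* Let $h_0$ be the largest dyadic number with $Nh_0^d\le\varepsilon$. Call a dyadic $h\in[2h_0,1]$ *crowded* if
$$\Phi\big(\varepsilon/(Nh^d)\big)\ge Nh^{d+1}.$$
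This implies $Nh^{d+1}\le1$. Let $h_1$ be the largest crowded value, or $h_0$ if there is none. Then $2h_1\le1$, and $2h_1$ is not crowded. Taking $u=\varepsilon/\{N(2h_1)^d\}$ in (3) gives $\Psi_N\le CNh_1$.

Suppose $h_1$ is crowded and $\varepsilon/(Nh_1^d)\le\zeta^{1+d/2}$. Take $h=h_1$. The set $\{I\le\varepsilon/m\}$ has volume at least $Nh^{d+1}$, so it meets at least $Nh$ cubes. Each is a candidate by (2) and (6).

In all other cases $h_1\le Ch_0$, and we take $h=h_0$. Now $I_{kl}\le1\le\varepsilon/m$ everywhere, so every cube meeting the ball $U$ is a candidate. There are at least $ch^{-d}\ge Nh$ such cubes. The bounds on $m$ hold in both cases. ∎

**The prior.** Put $S_0=\{S-\mathrm{Per}(z_0)\}/2$. Choose a fixed dyadic $s$ such that $2dKs^{d-1}<S_0$, $s^d<\delta$, and every segment of $z_0$ has volume greater than $w+s^d$.

Take $h$ from Lemma 4. By the pigeonhole principle, we can select $n=\lceil s^dNh/K^2\rceil\le Nh$ candidates that share a pair $(k,l)$ and lie in one dyadic cube $H$ of side $s$. Relabel all of $H$ as $k$. Since $\mathrm{Per}(A\cup H)$ and $\mathrm{Per}(A\setminus H)$ are at most $\mathrm{Per}(A)+\mathrm{Per}(H)$, this adds less than $S_0$ to the perimeter.

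Independently turn each selected cube into a pocket with probability $\nu=c_1/m$. Choose $c_1>0$ with $c_1\le2^{-d-1}\varepsilon$ and $12dc_1\le S_0/2$. Then $\nu\le1/2$.

A pocket adds at most $4dh^{d-1}$ to the perimeter, plus $4d(h/M)^{d-1}$ for each subcube labeled $k'$. Since $qM\le2$, these bounds have total expectation at most
$$12d\,n\nu h^{d-1}\le12dc_1\le S_0/2.$$
They are independent across cubes. For a pocket of the second kind, $M\le4/g\le4(\varepsilon h)^{-1/2}$, so each cube contributes at most $Ch^{d-3/2}\le Ch^{1/2}$. By Bernstein's inequality, the total exceeds $S_0$ with probability at most $\exp(-ch^{-1/2})=o(1/N)$. Outside that event, $z\in\mathcal Z^\circ$ and $|\{z\ne z_0\}|<\delta$.

Condition on the labels outside one selected cube. By Lemma 3, its contribution to the prior mean of the regret satisfies
$$(1-\nu)R^0+\nu R^1\ge\max\{R^0/2,\ \nu(R^0+R^1)\}\ge c.$$
Summing over cubes gives at least $cn\ge c\Psi_N$. Regret never exceeds $CN$, so the exceptional labelings contribute $o(1)$. Some admissible $z$ therefore has regret at least $c\Psi_N$. ∎

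### S.4. Proof of Theorem 2

Discard the null set on which two price coefficients agree or two of the vectors $\theta_k$ are linearly dependent. The first-order condition shows that $b\,p(\beta;v)$ depends only on $a+\theta^Tv$. With the other coordinates fixed, $p_1(0)=p_2(0)$ can thus hold for at most one value of $b_2$. Hence (A4) holds almost everywhere.

Put
$$H_{kl}(v)=(\beta_l-\beta_k)^Tx(v,p_k(v)).$$
Then $g_{kl}$ has the sign of $H_{kl}$, and $|g_{kl}|\asymp|H_{kl}|$. Choose a unit vector $\xi\perp\theta_k$ with $\xi^T\theta_l>0$. The price $p_k$ is constant in direction $\xi$, so
$$H_{kl}(v+t\xi)=H_{kl}(v)+t\,\xi^T\theta_l.\tag{13}$$
Fubini's theorem gives $|\{|g_{kl}|\le t\}|\le Ct$.

Now let $v_0$ be an interior zero of $H_{kl}$. By continuity and (13), every sufficiently close line in direction $\xi$ also contains a zero near $v_0$. Therefore, in any fixed neighborhood of $v_0$ and for small $t$, both sets
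$$\{0<g_{kl}\le t\}\quad\text{and}\quad\{-t\le g_{kl}<0\}\tag{14}$$
have volume at least $ct$.

The function $H_{kl}$ equals $a_l$ plus terms that do not involve $a_l$. We may thus discard the null set on which its minimum or maximum over $\Omega$ is zero. For the remaining blind coefficients, some $H_{kl}$ changes sign and has an interior zero $v_0$.

When $K\ge3$, we may also require $H_{kk'}(v_0)\ne0$ for a third label $k'$. Indeed, fix $\beta_k,\beta_l$ and one such $v_0$. Equality then holds for only one value of $a_{k'}$, given the other coordinates. The coefficients admitting a suitable $v_0$ form a $\sigma$-compact set, so the exceptional set is measurable and Fubini's theorem shows that it is null.

There are three cases.

- If $\mathbf B$ is not blind, (2) and compactness give $I\ge c$. Hence $\Psi_N\asymp N^{1-1/d}$.
- If $\mathbf B$ is blind and $K=2$, then $I_{kl}=g_{kl}^2$. Hence $\Phi(u)\asymp u^{1/2}$.
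- If $\mathbf B$ is blind and $K\ge3$, then (2) gives $\Phi(u)\le Cu^{2/(d+2)}$. On one of the two sets in (14), near $v_0$, the functions $g_{kl}$ and $g_{kk'}$ have opposite signs. There $G_{kl}\ge c$ and $I_{kl}\le C|g_{kl}|^{1+d/2}$. Hence $\Phi(u)\asymp u^{2/(d+2)}$.

If $\Phi(u)\asymp u^{\rho}$ on $(0,1]$, the terms in (3) balance at $u=N^{-1/\{d(1+\rho)+1\}}$. This gives the stated rate with $\gamma=1/(1+\rho)$. The values $\rho=1/2$ and $\rho=2/(d+2)$ complete the proof. ∎

### S.5. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Let $\mathcal X$ be the closure of $\mathcal Z^\circ$ in the complete metric $|\{z\ne z'\}|$. Lower semicontinuity of perimeter gives $\mathcal X\subset\mathcal Z$.

The runs under $z$ and $z'$ can be coupled to agree unless some $v_i$ falls in $\{z\ne z'\}$. Their regrets thus differ by at most $CN^2|\{z\ne z'\}|$. For each $n$, the set
$$\{z\in\mathcal X:\ R_N(\pi_N,z)>\Psi_N/\log N\text{ for some }N\ge n\}$$
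is therefore open. It is dense by part 1 of Theorem 1. Baire's theorem gives a point in all these sets. ∎

*Proposition 1.* Let $n$ be the number of random quotes. Each costs at least $c$ in expectation by (1), so we may assume $n<N^{d/(d+1)}$. Choose a dyadic $h$ with
$$2^{-d}<4\Lambda N^{d/(d+1)}h^d\le1.$$

Let $(k,l)$ be the pair associated with the ball $U$. Start from any member of $\mathcal Z^\circ$ and relabel a sufficiently small fixed dyadic cube inside $U$ as $k$. Select $\lfloor c_2h^{1-d}\rfloor$ of its subcubes of side $h$. Independently give each the label $k$ or $l$ with equal probability. For small $c_2>0$, every resulting segmentation belongs to $\mathcal Z$.

The experiment visits a given selected cube with probability at most $n\Lambda h^d\le1/4$. Given the other labels, the two laws of the fitted price function are therefore within $1/4$ in total variation. The argument of (12) gives an average regret of at least $c(N-n)h^d$ from this cube. Summing over cubes gives $cNh\ge cN^{d/(d+1)}$. ∎
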